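# A Short Proof of the Convergence of the Infinite-Population Factorized Distribution Algorithm Under Proportional Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Mühlenbein proved that the factorized distribution algorithm (FDA), with an infinite population and generalized proportional selection, converges to the global optimum. We give a short, self-contained proof. It applies to a positive continuous objective on a box whose additive decomposition has the running intersection property, and to any initial density that is positive almost everywhere. It consists of one update identity for the factors, one monotonicity inequality, and one use of Fatou's lemma. We also reprove their theorem on algorithms that reproduce the parent distribution exactly.**

***Index Terms*—Estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), global convergence, proportional selection.**

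## I. Introduction

Estimation of distribution algorithms (EDAs) maximize a function by repeating two operations on a population of candidate solutions.

Step 1) **Selection:** Draw parents from the population, favoring points of high fitness.

Step 2) **Variation:** Fit a probability model to the parents and sample the next population from it.

The factorized distribution algorithm (FDA) [1] is meant for objectives that are sums of functions of few variables. It assembles its model from the corresponding marginals of the parents. Under the running intersection property, a Boltzmann distribution can be recovered exactly from these marginals [1]. The parent distribution produced by proportional selection generally cannot, so variation distorts it in every generation.

Zhang and Mühlenbein [2, Ths. 5 and 6] showed that the infinite-population FDA converges globally in spite of this distortion. Their proof takes a lemma from the theory of graphical models, settles the case of a single summand, and then inducts on the number of summands. Each inductive step solves a family of conditional optimization problems and constructs a smaller FDA with a new, time-dependent fitness. We know of no other proof of this theorem. Zhang [3] treats truncation selection for a class of additive functions, and [4] surveys the field. Viewing EDAs as expectation-maximization [5] shows that the mean fitness increases, but does not by itself identify the limit.

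Related iterations arise in reinforcement learning. A known strategy for finite Markov decision processes is to show that the value functions increase and then that the limiting advantages are nonpositive [6], [7]. Global convergence for multiplicative updates that are linear in the advantage is studied in [8] on compact spaces and in [9] on finite ones. We borrow the strategy, but use no theorem from these papers.

The aim of this paper is a direct proof of the FDA theorem, under hypotheses implied by those of [2]. We average the fitness over one block of variables at a time, which gives a chain $V_0,V_1,\ldots,V_m$ leading from the fitness to its population mean. One generation multiplies the $i$th factor of the model by $1+\eta_i(V_{i-1}-V_i)$, where $\eta_i$ is bounded away from zero. This makes every $V_i$ increase to a limit. As the factors stay normalized, the limits must satisfy $V_0\le V_1\le\cdots\le V_m$. Thus the objective is almost everywhere at most its limiting mean, which is the theorem.

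Section II describes the models. Section III treats EDAs that reproduce the parent distribution, and is included so that both results of [2] are covered. Section IV, which does not depend on Section III, proves the FDA theorem. Section V concludes.

## II. Infinite-Population Models

The problem is

$$\max f(x),\qquad x\in D, \tag{1}$$

where $D\subset R^n$ is compact with nonempty interior and $f$ is positive and continuous. Let $G^*$ be the maximum. As in [2], we assume throughout that $\{x\in D: f(x)>C\}$ has positive Lebesgue measure for every $C<G^*$. This is automatic when $D$ is a box.

### A. Populations and Global Convergence

At time $t$, the population is a probability density $p(x,t)$ on $D$, and the parents are a probability density $p^s(x,t)$. An algorithm *converges globally* if

$$E(t)=\int_D f(x)p(x,t)\,dx\longrightarrow G^*\qquad(t\to\infty). \tag{2}$$

### B. Selection Models

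*Proportional selection* is given by

$$p^s(x,t)=f(x)p(x,t)/E(t). \tag{3}$$

*Truncation selection* with cutoff $\beta(t)$ keeps the fraction $\alpha(t)=\int_{f\ge\beta(t)}p(x,t)\,dx>0$ of the population:

$$p^s(x,t)=\mathbf 1_{\{f(x)\ge\beta(t)\}}\,p(x,t)/\alpha(t). \tag{4}$$

*Two-tournament selection* keeps the better of two independent samples:

$$p^s(x,t)=2p(x,t)\int_{f(y)\le f(x)}p(y,t)\,dy. \tag{5}$$

The right side of (5) integrates to one plus the probability of a tie. This model therefore presupposes that ties have probability zero.

## III. EDAs That Reproduce the Parent Distribution

*Theorem 1 (cf. [2, Th. 1]):* Suppose that $p(x,0)>0$ almost everywhere and that $p(x,t+1)=p^s(x,t)$. Then global convergence holds under

a) proportional selection;

b) truncation selection with $\alpha(t)\le\theta<1$ for all $t>0$;

c) two-tournament selection.

*Proof:* Fix $0<C<G^*$ and put $r(t)=\int_{f>C}p(x,t)\,dx$, so that $r(0)>0$. Since $Cr(t)\le E(t)\le G^*$ and $C$ is arbitrary, it is enough to show that $r(t)\to1$.

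**Case A:** Here $p(x,t)$ is proportional to $f(x)^tp(x,0)$. For $C<C'<G^*$ this gives

$$1-r(t)\le\frac{(C/C')^t}{\int_{f>C'}p(x,0)\,dx}\longrightarrow0 .$$

**Case B:** We have $r(t+1)=1$ if $\beta(t)>C$, and $r(t+1)=r(t)/\alpha(t)$ otherwise. Hence $r(1)>0$, and $r(t+1)\ge\min\{1,r(t)/\theta\}$ for $t\ge1$.

**Case C:** The winner has $f\le C$ exactly when both contestants do. Hence $1-r(t+1)=[1-r(t)]^2$, as in [2, (41)]. ■

## IV. Convergence of the FDA

From now on, $D$ is a closed box and

$$f(x)=\sum_{i=1}^m f_i(x_{d_i}), \tag{6}$$

where the sets $d_1,\ldots,d_m$ cover $\{1,\ldots,n\}$ and $x_d=(x_j)_{j\in d}$. We take the $f_i$ to be bounded and measurable.¹ Put

$$c_i=\bigcup_{j>i}d_j,\qquad a_i=d_i\cap c_i,\qquad b_i=d_i\setminus c_i .$$

Thus $c_0=\{1,\ldots,n\}$, $c_m=\emptyset$, and $c_i$ is obtained from $c_{i-1}$ by removing the block $b_i$.

*Definition 2:* The decomposition (6) has the *running intersection property* if, for every $i<m$, there is an $l>i$ with $a_i\subset d_l$.

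We assume this property. Every canonical form in the sense of [2, Def. 2] has it. Indeed, such a form requires $a_i$ to lie in each later $d_l$ that it meets, and a nonempty $a_i$ meets at least one.

The variation step of the FDA is

$$p(x,t+1)=\prod_{i=1}^m q_i^{t+1},\qquad q_i^{t+1}=\frac{p^s(x_{d_i},t)}{p^s(x_{a_i},t)} . \tag{7}$$

The superscript on $q_i$ indicates time, and a density evaluated at a subvector means the corresponding marginal. The marginal on no variables is $1$, and integration over no variables does nothing.

If $p^s(x,t)$ is a density that is positive almost everywhere, then the factors in (7) are positive and finite almost everywhere, and each integrates to one over its own block. Factors with index $j>i$ do not involve $x_{b_i}$. Integrating out $x_{b_1},\ldots,x_{b_i}$ in this order, we therefore have, for $t\ge1$,

$$\int q_i^t\,dx_{b_i}=1,\qquad p(x_{c_i},t)=\prod_{j>i}q_j^t . \tag{8}$$

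The case $i=m$ shows that (7) is again a probability density.

Relations between functions below are meant almost everywhere. There are only countably many of them, and by Fubini's theorem they may be integrated over any group of variables.

### A. Global Convergence Under Proportional Selection

The *generalized proportional selection* of [2] is

$$p^s(x,t)=\frac{p(x,t)[F(x,t)+w(t)]}{Z(t)}, \tag{9}$$

where $Z(t)=e(t)+w(t)$ and $e(t)=\int_D F(x,t)p(x,t)\,dx$. We require:

A1) $F(x,t)=\sum_{i=1}^mF_i(x_{d_i},t)$, with each $F_i(\cdot,t)$ bounded and measurable;

A2) $0<F(x,t)\le F(x,t+1)$, and $F(x,t)\to f(x)$ as $t\to\infty$;

A3) $0\le w(t)\le M$ for a constant $M$.

In [2], positivity, monotonicity and convergence are imposed on each summand, which implies these conditions. If $p(x,0)$ is positive almost everywhere, then so are all later densities and factors.

For $t\ge1$, average the fitness one block at a time:

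$$V_0^t=F(\cdot,t),\qquad V_i^t=\int V_{i-1}^t\,q_i^t\,dx_{b_i},\qquad \Delta_i^t=V_{i-1}^t-V_i^t . \tag{10}$$

Then $V_i^t$ depends only on $x_{c_i}$ and takes values in $[0,G^*]$, and $\int\Delta_i^tq_i^t\,dx_{b_i}=0$. Integrating $x_{b_1},\ldots,x_{b_i}$ out of $p(x,t)F(x,t)$ leaves $p(x_{c_i},t)V_i^t$. Consequently

$$V_m^t=e(t),\qquad Z(t)\,p^s(x_{c_i},t)=p(x_{c_i},t)\,[V_i^t+w(t)]. \tag{11}$$

*Lemma 3:* Let $p(x,0)>0$ almost everywhere. For $t\ge1$ and $1\le i\le m$,

$$q_i^{t+1}=q_i^t\,(1+\eta_i^t\Delta_i^t),\qquad\text{where}\quad \eta_i^t=\frac{p(x_{a_i},t)}{Z(t)\,p^s(x_{a_i},t)}\ge\frac1{G^*+w(t)} . \tag{12}$$

*Proof:* We suppress $t$, and first show that $\Delta_i$ depends only on $x_{d_i}$. Suppose that $V_{i-1}=\sum_{j\ge i}g_j(x_{d_j})$ with bounded measurable $g_j$, as is true for $i=1$ by A1). Only $g_i$ involves $x_{b_i}$. So, with $h(x_{a_i})=\int g_iq_i\,dx_{b_i}$,

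$$\Delta_i=g_i-h,\qquad V_i=h+\sum_{j>i}g_j .$$

The first equation gives the claim for $i$. If $i<m$, the running intersection property lets us absorb $h$ into a later summand, so the supposition passes to $i+1$.

Now (8) and (11) give

$$Zp^s(x_{c_{i-1}})=q_i\,p(x_{c_i})\,[V_i+w+\Delta_i]=q_i\,[Zp^s(x_{c_i})+\Delta_i\,p(x_{c_i})].$$

Integrate over the variables in $c_{i-1}\setminus d_i=c_i\setminus a_i$, on which neither $q_i$ nor $\Delta_i$ depends:

$$Zp^s(x_{d_i})=q_i\,[Zp^s(x_{a_i})+\Delta_i\,p(x_{a_i})].$$

Division by $Zp^s(x_{a_i})$ yields the identity in (12). The bound on $\eta_i$ follows by taking marginals in $Zp^s(x)\le(G^*+w)p(x)$. ■

The main theorem follows.

*Theorem 4 (cf. [2, Th. 5]):* Let $D$ be a box, let (6) have the running intersection property, and let A1)–A3) hold. If $p(x,0)>0$ almost everywhere, then the FDA defined by (7) and (9) satisfies

$$\lim_{t\to\infty}e(t)=\lim_{t\to\infty}E(t)=G^* .$$

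*Proof:* Each $V_i^t$ is nondecreasing in $t\ge1$. For $i=0$ this is A2). If it holds for $i-1$, then

$$V_i^{t+1}-V_i^t=\int(V_{i-1}^{t+1}-V_i^t)\,q_i^{t+1}\,dx_{b_i}\ \ge\ \int\Delta_i^t\,q_i^{t+1}\,dx_{b_i}=\eta_i^t\int(\Delta_i^t)^2q_i^t\,dx_{b_i}\ \ge\ 0. \tag{13}$$

The last equality uses (12), the relation $\int\Delta_i^tq_i^t\,dx_{b_i}=0$, and the fact that $\eta_i^t$ does not involve $x_{b_i}$. Being bounded, $V_i^t$ has a limit $V_i^\infty$.

At a point where $V_{i-1}^\infty-V_i^\infty=\delta>0$, Lemma 3 gives, for all large $t$,

$$\frac{q_i^{t+1}}{q_i^t}\ \ge\ 1+\frac{\delta/2}{G^*+w(t)}, \tag{14}$$

so $q_i^t\to\infty$ there by A3). But by (8), $\int_Dq_i^t\,dx$ is finite and independent of $t$. By Fatou's lemma, such points form a null set. Therefore

$$f=V_0^\infty\le V_1^\infty\le\cdots\le V_m^\infty=\lim_{t\to\infty}e(t) \tag{15}$$

almost everywhere, and so $G^*\le\lim e(t)$. Since $e(t)\le E(t)\le G^*$, both limits equal $G^*$. ■

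Choosing $F=f$ and $w=0$ turns (9) into (3).

*Corollary 5 (cf. [2, Th. 6]):* If $D$ is a box, (6) has the running intersection property, and $p(x,0)>0$ almost everywhere, then the FDA with proportional selection converges globally.

### B. Discussion

*1) Comparison With Earlier Proofs:* Several ingredients come from [2]. The variance in (13), a form of Fisher's fundamental theorem of natural selection, appears in [2, Lemma 4] for $m=1$, as does the use of Fatou's lemma. Equations (70), (72) and (74) of [2] update the first factor, show that its conditional mean increases, and absorb that mean into a later summand, as is usual in variable elimination.

The simplification comes from writing the update of every factor in the single form (12), and from comparing each limit $V_i^\infty$ only with its neighbor. This removes four parts of the original argument:

- the marginal-matching and conditional-independence properties of [2, Lemma 3], which are stated there without proof;
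- the separate convergence proof for $m=1$ and its application to each value of $x_{a_1}$;
- the identification of intermediate limits with partial maxima of $f$;
- the construction of a reduced FDA, which must be shown to satisfy all hypotheses of the theorem again.

Moreover, [2] introduces the time-dependent scheme (9) to carry its induction. Our proof has no such need, and can be read with $F=f$ and $w=0$ throughout. It also avoids the uniform convergence, weak limits of kernels and Bellman optimality operator that [8] uses for its related iteration on compact spaces.

*2) Hypotheses:* Neither $p(\cdot,0)$ nor $F(\cdot,t)$ has to be continuous. The initial density need not factorize, because the argument starts at $t=1$. The running intersection property is also strictly weaker than canonicity. For example, $\{1,2,3\},\{2,3,4\},\{3,4,5\}$ has the property, although $a_1=\{2,3\}$ meets $d_3$ without lying in it.

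Finally, the bound $M$ was used only to make the product of the right sides of (14) diverge. Theorem 4 therefore remains true if A3) is replaced by

$$w(t)\ge0,\qquad\sum_t\frac1{G^*+w(t)}=\infty .$$

In particular, the offset may grow linearly with $t$.

## V. Conclusion

For an additive objective with the running intersection property, proportional selection acts on each factor of the infinite-population FDA through the identity (12). Starting from an almost everywhere positive density, this identity makes the successive averages of the fitness increase and forces their limits into the order (15), which gives global convergence. The argument gives no rate of convergence. It does not address finite populations, or the FDA under truncation or tournament selection.

---

¹ This loses no generality under Definition 2. Fix $z\in D$, and let $U_i$ be $f$ with the blocks $b_1,\ldots,b_i$ frozen at their values in $z$. The first paragraph of the proof of Lemma 3, with freezing in place of averaging, needs no regularity of the summands. It shows that the continuous function $U_{i-1}-U_i$ depends only on $x_{d_i}$. Hence $f=f(z)+\sum_i(U_{i-1}-U_i)$ gives a decomposition (6) with continuous summands.
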